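\documentclass[10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf\Large On Adaptive Backstepping with Tuning Functions:\\ Transients, Zero Crossings, and Peaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibson, Annaswamy and Lavretsky showed that peaking with a closed-loop reference model is removed by using projection and equating the adaptation gain with the feedback gain. They also observed that the gains of adaptive backstepping play the role of that feedback gain. In this paper we show that their tuning rule does not extend to backstepping. We study the standard tuning function design, without projection, with a common feedback gain $c\ge1$ and an adaptation gain $\gamma\ge1$. The plant is a chain of $n$ integrators with one unknown parameter, which enters the first equation through a smooth function of time with bounded derivatives. If this regressor has a simple zero and $\gamma=c$, the worst-case output from unit initial conditions has peaking exponent $3^{n-3}-O(n3^{n/2})$, and no such regressor gives an exponent above $3^{n-3}+1$. Bounds that agree to leading order in $n$ are derived for all sufficiently large gains. For fixed $c$, raising $\gamma$ causes peaking exactly when $n\ge3$. The lower bounds also hold for the amplification of sufficiently small initial errors by a time-invariant linear plant that tracks a sinusoid. Finally, a weighted design with $\gamma=c$ is shown to have output peaking exponent zero for all smooth parametric strict-feedback plants.
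\end{abstract}

\section{Introduction}

Transient guarantees in adaptive control usually come from a Lyapunov function, and they improve with the design gains only as long as the initial value of that function does not grow. When it does grow, the analysis cannot tell whether the bound has become conservative or the system has begun to peak. In this paper we answer this question for adaptive backstepping with tuning functions by deriving lower bounds on the output itself.

Our starting point is the study of Closed-loop Reference Models (CRMs) by Gibson, Annaswamy and Lavretsky \cite{gib13,gib12}. A CRM feeds the tracking error back to the reference model through a gain $\ell$. In \cite{gib13} a peaking exponent with respect to $|\ell|$ is defined, and it is reduced from $1/2$ to zero by projection and the choice $\gamma=|\ell|$ of the adaptation gain. Section VI-A of \cite{gib13} identifies the gains $c_i$ of the tuning function design \cite{kkk92,kkkbook} as the counterparts of $\ell$. It notes that large $c_i$ make the initial error vector $z(0)$ large, and that the usual remedy, initializing the reference so that $z(0)=0$, may not be available in practice. No peaking exponent is given for this design.

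Upper bounds on the transients of backstepping designs are derived in \cite{krs93,kkkbook}. They are explicit in the gains when $z(0)=0$, and the same initialization is used in later work such as \cite{ord00}. The rapid growth of backstepping controllers is also well known. It is discussed in terms of local gains in \cite{fre93} and of the number of terms in \cite{swa00}, and \cite{bel03} shows that tuning functions can be inferior to overparameterized designs in a cost that includes the control effort. Poor transients of other adaptive systems are exhibited in \cite{zan94}, under perturbations in \cite{tsa97}, and in the form of slow convergence in \cite{jen18}. In linear high-gain systems, peaking of the state is classical \cite{izm87,sus91}. For a chain of $n$ integrators with poles of size $c$, the last state peaks with exponent $n-1$, while the output does not peak. We know of no earlier lower bound on the output peak of the tuning function design as a function of its gains.

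In this paper we show that the output does peak, with an exponent that is exponential in $n$. The example is a chain of integrators with a single unknown parameter, whose regressor is a function of time with a simple zero, such as $\sin t$. The estimate may be initially exact, and there are no disturbances or unmodeled dynamics. With $c_i=c=\gamma$ and $n\ge4$, the peaking exponent $s$ satisfies
\[
3^{n-3}+1-\tfrac32(n-1)3^{(n-3)/2}\le s\le 3^{n-3}+1 .
\]
Corresponding bounds are obtained for all large gains with $c,\gamma\ge1$. They show that for $n\ge8$ no ratio of $\gamma$ to $c$ removes the peak. The lower bounds carry over to a time-invariant plant in the class considered in \cite{gib13}, where they describe the amplification of sufficiently small initial errors. We then show that the rule of \cite{gib13} does give exponent zero once the tuning functions are suitably weighted.

The rest of the paper is arranged as follows. Section II contains the design and a general upper bound. Section III constructs the peak, and Section IV shows that its size is tight to leading order in $n$. Section V treats the time-invariant plant. Section VI contains the weighted design.

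\section{Tuning Function Control of Strict-Feedback Plants}

Consider the plant
\begin{equation}\label{plant}
\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i,t)^T\theta^*,\quad 1\le i\le n,
\end{equation}
with input $u=x_{n+1}$, output $y=x_1$ and an unknown constant vector $\theta^*$. The output is to follow a reference $y_r(t)$. Throughout, the $\varphi_i$ and $y_r$ are smooth, and they and each of their derivatives are bounded on bounded sets of $x$, uniformly in $t\in\mathbb R$. In \cite[\S VI-A]{gib13} the $\varphi_i$ do not depend on $t$, and $u$ is multiplied by a known invertible function, which we absorb into $u$.

We take $c_i=c\ge1$ and $\Gamma=\gamma I$ with $\gamma\ge1$. Let $\theta$ be the estimate, $\tilde\theta=\theta^*-\theta$, and
\[
\D=\frac{\partial}{\partial t}+\sum_{k=1}^n\left(x_{k+1}+\varphi_k^T\theta\right)\frac{\partial}{\partial x_k}.
\]
The error coordinates are $z_0=0$, $z_1=x_1-y_r$ and
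\begin{equation}\label{rec}
z_{i+1}=\D z_i+cz_i+z_{i-1}+\sum_{k=1}^i\kappa_{ik}z_k ,
\end{equation}
where
\begin{equation}\label{defs}
\begin{gathered}
w_i=\sum_{k=1}^i\frac{\partial z_i}{\partial x_k}\varphi_k,\qquad p_i=\nabla_\theta z_i,\\
\kappa_{ii}=\gamma p_i^Tw_i,\qquad \kappa_{ik}=\gamma(p_i^Tw_k+p_k^Tw_i),\ \ k<i.
\end{gathered}
\end{equation}
Each $z_i-x_i$ is a function of $x_1,\dots,x_{i-1},\theta,t$. The control input and the update law are defined by
\begin{equation}\label{law}
z_{n+1}=0,\qquad \dot\theta=\gamma\sum_{k=1}^n w_kz_k .
\end{equation}
The Appendix verifies that this is the design of \cite[\S4.3]{kkkbook}.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ may depend on $n$, the regressors, the reference, an order of differentiation and a given $\epsilon>0$. It never depends on the gains, the initial time, or the initial data in the stated range. We set
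\[
R=c\sqrt\gamma,\qquad N=3^{n-3},\qquad m_i=\tfrac12(3^{i-2}-1).
\]

\subsection{Stability Properties}

Let $z=(z_1,\dots,z_n)$ and $\E^2=\norm z^2+\norm{\tilde\theta}^2/\gamma$. The upper bound below is the standard one. The lower bound is equally simple and is the source of the peak.

\begin{lem}\label{lem:energy}
The solutions of \eqref{plant}--\eqref{law} are bounded, they satisfy $\frac{d}{dt}\E^2=-2c\norm z^2$, and for $t\ge t_0$
\begin{equation}\label{energy}
\mathrm e^{-c(t-t_0)}\E(t_0)\le\E(t)\le\E(t_0).
\end{equation}
\end{lem}
\begin{proof}
Along solutions $\dot z_i=\D z_i+w_i^T\tilde\theta+p_i^T\dot\theta$. Hence
\begin{equation}\label{loop}
\begin{split}
\dot z_i={}&-cz_i+z_{i+1}-z_{i-1}+w_i^T\tilde\theta\\
&+\gamma\sum_{k>i}p_i^Tw_kz_k-\gamma\sum_{k<i}p_k^Tw_iz_k .
\end{split}
\end{equation}
In the variables $(z,\tilde\theta/\sqrt\gamma)$, all terms of \eqref{law} and \eqref{loop} other than $-cz_i$ are skew-symmetric. This gives the identity, and \eqref{energy} follows from $0\le\norm z\le\E$. The triangular form of $z$ then bounds $x$.
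\end{proof}

\subsection{Transient Performance}

If $z(t_0)=0$, then \eqref{energy} gives $|y-y_r|\le\norm{\tilde\theta(t_0)}/\sqrt\gamma$. Without this initialization we measure the transient as follows.

\begin{defn}
The peak $M(c,\gamma)$ is the supremum of $|y(t)-y_r(t)|$ over all $t_0$, all $t\ge t_0$, and all data with $\norm{x(t_0)},\norm{\theta(t_0)},\norm{\theta^*}\le1$. If the gains depend on a parameter $\alpha$, the peaking exponent with respect to $\alpha$ is the infimum of the $s\ge0$ such that $M\lesssim\alpha^s$ for large $\alpha$.
\end{defn}

This is the best exponent in the sense of \cite[Definition~1]{gib13}, applied to the tracking error.

\begin{thm}\label{thm:general}
For every plant \eqref{plant} with $n\ge2$, the design \eqref{rec}--\eqref{law} satisfies $M\lesssim c\,(c\gamma)^{m_n}$. In particular, for $\gamma=c$ the peaking exponent is at most $3^{n-2}$.
\end{thm}
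\begin{proof}
We claim that for $i\ge2$ the function $z_i$ is a polynomial in $(\gamma,c,\theta)$, with coefficients depending on $(x,t)$, of degree at most $m_i$ in $\gamma$ and total degree at most $m_i+1$ in $(c,\theta)$. Since $p_1=0$, we have $z_2=\D z_1+cz_1$, which is the case $i=2$. Given the claim up to $i$, the $p_k$ and $w_k$ with $k\le i$ have total degrees at most $m_i$ and $m_i+1$. So $\kappa_{ik}z_k$ has degree at most $3m_i+1=m_{i+1}$ in $\gamma$ and total degree at most $m_{i+1}+1$. The other terms of \eqref{rec} have total degree at most $m_i+2$. This proves the claim, and $|y-y_r|\le\E(t_0)$ gives the result.
\end{proof}

This bound cubes, roughly, at each step of the design. It says nothing yet about $y$, since the large initial value of $\E$ resides in $z_n$ and could be dissipated there.

\subsection{A Plant with One Unknown Parameter}

In Sections III and IV we take $y_r=0$ and
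\begin{equation}\label{chain}
\dot x_1=x_2+\theta^*\varphi(t),\qquad \dot x_i=x_{i+1},\quad 2\le i\le n,
\end{equation}
with scalar $\theta^*$ and $\varphi$. For $\varphi=\sin t$ this is the rejection of a sinusoid of unknown amplitude.

By induction each $z_i$ is linear in $(x_1,\dots,x_i,\theta)$. Its coefficients $b_i=\partial z_i/\partial x_1$ and $p_i$ depend only on $t$, and $w_i=\varphi b_i$. Equation \eqref{rec} gives
\begin{align}
b_{i+1}&=\dot b_i+cb_i+b_{i-1}+\textstyle\sum_{k\le i}\kappa_{ik}b_k,\label{brec}\\
p_{i+1}&=\dot p_i+\varphi b_i+cp_i+p_{i-1}+\textstyle\sum_{k\le i}\kappa_{ik}p_k,\label{prec}
\end{align}
with $\kappa_{ii}=\gamma\varphi p_ib_i$ and $\kappa_{ik}=\gamma\varphi(p_ib_k+p_kb_i)$ for $k<i$. The first values are $b_1=1$, $p_1=0$, $b_2=c$, $p_2=\varphi$ and
\begin{equation}\label{three}
b_3=(c^2+1)(1+\gamma\varphi^2),\quad p_3=\dot\varphi+2c\varphi+c\gamma\varphi^3 .
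\end{equation}
The state $X=(z,\tilde\theta/\sqrt\gamma)$ obeys a linear equation $\dot X=\mathcal A(t)X$. By \eqref{loop}, each entry of $\mathcal A$ is a signed sum of at most two of the quantities
\begin{equation}\label{entries}
1,\quad c,\quad \sqrt\gamma\,\varphi b_k,\quad \gamma\varphi p_ib_k\qquad(i<k\le n).
\end{equation}

To relate $X$ to the output, put $Y_i=z_i+p_i\tilde\theta$. This is $z_i$ evaluated at $\theta^*$ in place of $\theta$. At $\theta^*$ the operator $\D$ is the derivative along the plant, so that
\begin{equation}\label{Yrec}
\begin{gathered}
Y_{i+1}=\dot Y_i+cY_i+Y_{i-1}+\textstyle\sum_{k\le i}\kappa_{ik}Y_k,\\
Y_0=0,\qquad Y_1=y,\qquad Y_{n+1}=p_{n+1}\tilde\theta .
\end{gathered}
\end{equation}

The size of the peak will be expressed through
\begin{equation}\label{G}
G=(c^2+\gamma)K^{(N-1)/2},\qquad K=\frac{\gamma(c^2+\gamma)^2}{c^3}\ge c\gamma .
\end{equation}

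\section{Peaking at a Zero Crossing of the Regressor}

The construction has three steps. We first show that a unit initial error, shortly before a zero of $\varphi$, gives $\E\gtrsim G$. By Lemma \ref{lem:energy}, a fixed fraction of this is still present at the zero. We next show that close to the zero the coefficients of the closed loop cube only at every second step. Finally we show that a system with such coefficients cannot have $\E\gtrsim G$ and a small output.

\subsection{Bounds on $b_i$ and $p_i$ at a Given Regressor Amplitude}

For $g>0$ define $\beta_i=\beta_i(g)$ by $\beta_0=0$, $\beta_1=1$, $\beta_2=c$ and
\begin{equation}\label{beta}
\beta_{i+1}=\beta_i\left(c+g\beta_i^2/c\right),\qquad i\ge2 .
\end{equation}
For $i\ge2$ this is a polynomial in $g$ of degree $m_i$ with nonnegative coefficients. Therefore
\begin{equation}\label{betaL}
\beta_i(g)\le\beta_i(Lg)\le L^{m_i}\beta_i(g),\qquad L\ge1 .
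\end{equation}
Once $g\beta_i^2/c\ge c$, the quantity $g\beta_i^2/c$ is cubed at each step, up to a constant factor. For $g=\gamma/c^2$ we have $\beta_3=c^2+\gamma$ and $g\beta_3^2/c=K\ge c$. For $g=\gamma$ we have $g\beta_2^2/c=c\gamma\ge c$, so $\beta_i(\gamma)\asymp c(c\gamma)^{m_i}$. It follows that for $n\ge3$
\begin{equation}\label{betaG}
\beta_n(\gamma/c^2)\asymp G,\quad \beta_{n-1}(\gamma)\lesssim G,\quad \beta_n(\gamma)\lesssim R^{3N}.
\end{equation}
Let $\bar\varphi=\max\{1,\sup|\varphi|\}$.

\begin{lem}\label{lem:outer}
Let $0<\mu\le2\bar\varphi$, $g=\gamma\mu^2$ and $\mu c(1+g)\ge1$. Let $t$ be a time at which $|\varphi(t)|\le\mu$. The following hold at $t$, with constants independent of $\mu$ and $t$.
\begin{itemize}
\item[(i)] For $i\le n$ and $j\ge0$,
\[
|b_i^{(j)}|\lesssim\beta_i\mu^{-j},\qquad |p_i^{(j)}|\lesssim(\mu\beta_i/c)\mu^{-j}.
\]
Moreover $|z_i|\lesssim\beta_i$ whenever $\norm x,|\theta|\le1$.
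\item[(ii)] There is a constant $S\ge1$ such that, if in addition $|\varphi(t)|\ge\mu/3$ and $\mu c(1+g)\ge S$, then for $2\le i\le n$
\[
b_i\asymp\beta_i,\qquad p_i/\varphi\asymp\beta_i/c .
\]
\end{itemize}
\end{lem}
\begin{proof}
Write $f\in[F]$ if $|f^{(j)}(t)|\lesssim F\mu^{-j}$ for every $j\ge0$. Since $\mu\lesssim1$, we have $\varphi\in[\mu]$. The bounds on $b_i$ and $p_i$ are clear for $i\le2$. If they hold up to $i\ge2$, the product rule gives $\kappa_{ik}\in[g\beta_i^2/c]$. Differentiation costs a factor $1/\mu$, and
\begin{equation}\label{rate}
1/\mu\le c(1+g)\le\beta_{i+1}/\beta_i .
\end{equation}
Thus every term of \eqref{brec} is in $[\beta_{i+1}]$, and every term of \eqref{prec} is in $[\mu\beta_{i+1}/c]$.

To bound $z_i$, keep $\theta$ constant. Evaluate $z_i$ along the solution of \eqref{chain} that passes through $x$ at time $t$, with $u=0$ and with $\theta$ in place of $\theta^*$. The resulting functions of time satisfy the recursion \eqref{brec}. The first two are in $[1]$ and $[c]$, so the same induction applies. This proves (i).

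Part (ii) is clear for $i=2$. If it holds up to $i$, then $b_k$, $p_k/\varphi$ and $\kappa_{ik}$ are nonnegative for $k\le i$, and $c+\kappa_{ii}\asymp\beta_{i+1}/\beta_i$. Hence
\begin{align*}
b_{i+1}&\ge(c+\kappa_{ii})b_i-|\dot b_i|,\\
p_{i+1}/\varphi&\ge(c+\kappa_{ii})p_i/\varphi-|\dot p_i/\varphi| .
\end{align*}
The first inequality of \eqref{rate} now holds with an extra factor $S$. So in each line the subtracted term is $O(1/S)$ times the first term, and a large $S$ completes the induction.
\end{proof}

\subsection{Bounds on $b_i$ and $p_i$ at the Zero}

In the rest of this section $\varphi$ has a simple zero. After a shift of time, and if necessary a change of sign of $\varphi$, $\theta$ and $\theta^*$, we may assume
\begin{equation}\label{zero}
\varphi(0)=0,\qquad\dot\varphi(0)>0 .
\end{equation}

Let $f(t)$, $F>0$ and $\Omega\ge1$ depend on the gains. We write $f\in\cS(F,\Omega)$ if for each $j\ge0$
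\[
|f^{(j)}(t)|\lesssim F\Omega^j\qquad\text{for }|t|\le1/\Omega .
\]
We write $f\in\cS^+(F,\Omega)$ if also $f^{(j)}(0)\ge-o(1)F\Omega^j$ for each $j$, as $R\to\infty$. Both classes are closed under addition and grow with $F$ and $\Omega$. Under multiplication of functions the values of $F$ multiply, and under differentiation $F$ becomes $F\Omega$. By \eqref{zero},
\[
\varphi\in\cS^+(1/\Omega,\Omega)\qquad\text{for all }\Omega\ge R .
\]

Define $\Omega_i=R$ for $i\le4$ and $\Omega_{i+2}=\Omega_i^3$ for $i\ge3$. Define $Q_i=1$ for $i\le3$ and $Q_{i+1}=Q_i\Omega_i$ for $i\ge3$. Both sequences are nondecreasing, and induction gives
\begin{equation}\label{QO}
R^2Q_i^2=\Omega_i\Omega_{i+1},\qquad i\ge3 .
\end{equation}

\begin{lem}\label{lem:inner}
Assume \eqref{zero}, $n\ge3$, and that $R$ is large.
\begin{itemize}
\item[(i)] For $i\le n+1$ we have $b_i\in\cS^+(c^2Q_i,\Omega_i)$ and $p_i\in\cS^+(Q_i,\Omega_i)$. For $k\le i\le n$ we have $\kappa_{ik}\in\cS^+(\Omega_i,\Omega_{i+1})$.
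\item[(ii)] There is $t_1\in[0,1/\Omega_{n+1}]$ with $p_{n+1}(t_1)\gtrsim Q_{n+1}$.
\end{itemize}
\end{lem}
\begin{proof}
We have $c\varphi\in\cS^+(1,R)$ and $c^2\gamma\varphi^2\in\cS^+(1,R)$. With \eqref{three}, this gives the bounds on $b_i,p_i$ for $i\le3$. It also covers $\kappa_{11}=0$, $\kappa_{21}=\gamma\varphi^2$ and $\kappa_{22}=c\gamma\varphi^2$.

Suppose that the bounds on $b$ and $p$ hold up to $i\ge3$. Use $\varphi\in\cS^+(1/\Omega_{i+1},\Omega_{i+1})$ and \eqref{QO} to obtain
\[
\kappa_{ik}\in\cS^+\!\left(R^2Q_i^2/\Omega_{i+1},\Omega_{i+1}\right)=\cS^+(\Omega_i,\Omega_{i+1}).
\]
Since $c\le\Omega_i\le\Omega_{i+1}$, every term of \eqref{brec} is in $\cS^+(c^2Q_{i+1},\Omega_{i+1})$. Likewise every term of \eqref{prec}, including $\varphi b_i$, is in $\cS^+(Q_{i+1},\Omega_{i+1})$. This proves (i).

For (ii) we show that for odd $i\ge3$
\begin{equation}\label{odd}
b_i(0)\gtrsim c^2Q_i,\qquad p_i(0)\gtrsim Q_i .
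\end{equation}
For $i=3$ this follows from \eqref{three}. Assume it for $i$, and differentiate \eqref{prec} at $t=0$. As $\varphi(0)=0$, the term $\kappa_{ii}p_i$ contributes
\[
\gamma\dot\varphi(0)p_i(0)^2b_i(0)\gtrsim R^2Q_i^3=Q_{i+1}\Omega_{i+1}=Q_{i+2}.
\]
Every other term is in $\cS^+(Q_{i+1},\Omega_{i+1})$, so it contributes at least $-o(1)Q_{i+2}$. Therefore
\begin{equation}\label{even}
\dot p_{i+1}(0)\gtrsim Q_{i+1}\Omega_{i+1}.
\end{equation}
One more use of \eqref{prec} gives $p_{i+2}(0)\ge\dot p_{i+1}(0)-o(1)Q_{i+2}\gtrsim Q_{i+2}$. The same two steps applied to \eqref{brec} give $b_{i+2}(0)\gtrsim c^2Q_{i+2}$.

If $n+1$ is odd, take $t_1=0$ and use \eqref{odd}. If $n+1$ is even, take $t_1=\delta/\Omega_{n+1}$. By (i), \eqref{even} and Taylor's theorem,
\[
p_{n+1}(t_1)\ge\left(a\delta-C\delta^2-o(1)\right)Q_{n+1}
\]
with constants $a,C>0$. A small fixed $\delta$ gives (ii).
\end{proof}

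\subsection{Lower Bounds on $y$}

The next lemma converts a large $\E$ into a large output. Its proof uses the classical Landau--Kolmogorov interpolation argument.

\begin{lem}\label{lem:window}
Let $\Omega\ge c$, let $1\le\Lambda\le R^C$ for a constant $C$, and let $t_1\in[0,1/\Omega]$. Suppose that
\begin{itemize}
\item[(a)] the entries of $\mathcal A$ are in $\cS(\Omega,\Omega)$;
\item[(b)] every solution satisfies $\E(t_1)\lesssim\Lambda H$, where
\[
H=\max_{0\le j\le n}\Omega^{-j}|y^{(j)}(t_1)| .
\]
\end{itemize}
Then for each $\epsilon>0$ and all large $R$, every solution satisfies
\[
\bar y:=\max_{0\le t\le1/\Omega}|y(t)|\gtrsim\frac{\E(0)}{\Lambda R^\epsilon}.
\]
\end{lem}
\begin{proof}
Repeated differentiation of $\dot X=\mathcal AX$, with (a) and \eqref{energy}, gives $|y^{(m)}|\lesssim\Omega^m\E(0)$ on $[0,1/\Omega]$ for each $m$. Fix $m>n$ and $0<\delta\le1$. Choose a subinterval of length $\delta/\Omega$ that contains $t_1$. On it, the Taylor polynomial of $y$ at $t_1$ of degree $m-1$ is bounded by $\bar y+O(\delta^m\E(0))$. All norms on polynomials of this degree are equivalent, so after rescaling the subinterval to unit length we find
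\[
H\lesssim\delta^{-n}\bar y+\delta^{m-n}\E(0).
\]
Since $ct_1\le1$, \eqref{energy} and (b) give $\E(0)\lesssim\Lambda H$. Take $\delta=R^{-\epsilon/n}$, and take $m$ so large that $\Lambda\delta^{m-n}\to0$ as $R\to\infty$. The last term can then be absorbed on the left.
\end{proof}

We can now prove the main lower bound.

\begin{thm}\label{thm:lower}
Consider the plant \eqref{chain} with $n\ge4$ and the design \eqref{rec}--\eqref{law}, and let $\varphi$ have a simple zero. For each $\epsilon>0$ there is $R_0$ such that, for all $c,\gamma\ge1$ with $R\ge R_0$,
\begin{equation}\label{lower}
M(c,\gamma)\ge G\,R^{-(n-1)\sqrt N-\epsilon}.
\end{equation}
The output reaches this size on the solution with
\begin{equation}\label{ic}
x(t_0)=(1,0,\dots,0),\qquad\theta(t_0)=\theta^*=0,
\end{equation}
for a suitable $t_0$ that precedes the zero by $O(1/c)$.
\end{thm}
\begin{proof}
\emph{The value of $\E$ at the zero.} Choose $a,\tau>0$ with $|\varphi(t)|\ge a|t|$ on $[-\tau,0]$. With $S$ from Lemma \ref{lem:outer}, set
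\[
t_0=-\min\{\tau,S/(ac)\},\qquad\mu=|\varphi(t_0)| .
\]
Then $c|t_0|\lesssim1$ and $\mu\gtrsim1/c$. If $|t_0|=S/(ac)$, then $\mu c\ge S$. Otherwise $c$ is bounded and $\mu\ge a\tau$, and $\gamma$ is large because $R$ is. In both cases $\mu c(1+\gamma\mu^2)\ge S$.

Under \eqref{ic} we have $z_n(t_0)=b_n(t_0)$. Lemma \ref{lem:outer}(ii), \eqref{energy}, \eqref{betaL} and \eqref{betaG} therefore give
\begin{equation}\label{E0}
\E(0)\gtrsim\E(t_0)\ge b_n(t_0)\gtrsim\beta_n(\gamma\mu^2)\gtrsim G .
\end{equation}

\emph{Condition (a).} Let $\Omega=\Omega_n$ for odd $n$ and $\Omega=\Omega_n^{3/2}$ for even $n$. In both cases $c\le\Omega_n\le\Omega\le\Omega_{n+1}$. By Lemma \ref{lem:inner}(i), the last two quantities in \eqref{entries} are in $\cS(R^2Q_{n-1}Q_n/\Omega,\Omega)$. By \eqref{QO},
\[
R^2Q_{n-1}Q_n=\Omega_{n-1}^2\Omega_n\le\Omega^2 ,
\]
because $\Omega_{n-1}=\Omega_n^{1/3}$ for odd $n$ and $\Omega_{n-1}=\Omega_n$ for even $n$. So (a) holds.

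\emph{Condition (b).} Take $t_1$ from Lemma \ref{lem:inner}(ii). For $i\le n-1$ the coefficients in \eqref{Yrec} are in $\cS(\Omega,\Omega)$. By induction, for $i\le n$,
\[
Y_i=\sum_{j<i}a_{ij}(t)\,y^{(j)},\qquad a_{ij}\in\cS(\Omega^{i-1-j},\Omega).
\]
Also $|\kappa_{nk}(t_1)|\lesssim\Omega_n\le\Omega$, since $t_1\le1/\Omega_{n+1}$. Hence $|Y_i(t_1)|\lesssim\Omega^{i-1}H$ for all $i\le n+1$. The last identity in \eqref{Yrec} and Lemma \ref{lem:inner}(ii) give
\[
|\tilde\theta(t_1)|\lesssim\frac{\Omega^nH}{Q_n\Omega_n}.
\]
For $i\le n$ we have $z_i=Y_i-p_i\tilde\theta$ and $|p_i(t_1)|\lesssim Q_n$. So (b) holds with $\Lambda=\Omega^n/\Omega_n$.

\emph{Conclusion.} For odd $n$ we have $\Omega_n=R^{\sqrt N}$ and $\Lambda=R^{(n-1)\sqrt N}$. For even $n$ we have $\Omega_n=R^{\sqrt{N/3}}$ and $\Lambda=\Omega_n^{3n/2-1}$. This is at most $R^{(n-1)\sqrt N}$, since $3n/2-1\le\sqrt3(n-1)$ for $n\ge4$. Apply Lemma \ref{lem:window} with $\epsilon/2$, use \eqref{E0}, and absorb the constant into $R^{\epsilon/2}$.
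\end{proof}

\begin{rem}
The peak is caused by the adaptation. If $\gamma=0$ and $\theta=\theta^*=0$, the closed loop is time-invariant, with poles $-c+\mathrm j\lambda_k$ for fixed real $\lambda_k$. In the time variable $ct$, the equations for $y$ with $c\ge1$ lie in a compact family of stable equations, and their initial data are bounded. So $y$ is bounded uniformly in $c$.
\end{rem}

When only $\gamma$ is increased, the lowest order at which peaking occurs can be found exactly.

\begin{thm}\label{thm:three}
Consider \eqref{chain} with the design \eqref{rec}--\eqref{law}. Let $\varphi$ have a simple zero and fix $c\ge1$. Then $M$ is bounded over $\gamma\ge1$ if and only if $n\le2$. For $n=3$ and each $\epsilon>0$, the solution \eqref{ic} with a suitable $t_0$ reaches $|y|\ge\gamma^{1/5-\epsilon}$ for all large $\gamma$.
\end{thm}
\begin{proof}
For $n\le2$ the coordinates $z$ do not involve $\gamma$, so $\E(t_0)$ is bounded. For $n\ge4$ we have $G\asymp\gamma^{(3N-1)/2}$ and $R\asymp\gamma^{1/2}$. Since $3N-1>(n-1)\sqrt N$, Theorem \ref{thm:lower} shows that $M$ is unbounded.

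Let $n=3$, $\Omega=\gamma^{2/5}$ and $t_1=1/\Omega$. Then $\gamma\varphi^2$ and $b_3$ are in $\cS(\Omega^{1/2},\Omega)$, and $p_3\in\cS(1,\Omega)$. So the quantities \eqref{entries} and $\kappa_{21},\kappa_{22}$ are in $\cS(\Omega,\Omega)$. This gives (a), and also $|Y_i(t_1)|\lesssim\Omega^{i-1}H$ for $i\le3$ and $|\dot Y_3(t_1)|\lesssim\Omega^3H$.

At $t_1$ we have $\varphi\asymp1/\Omega$, $p_3\asymp1$ and $b_3\asymp\Omega^{1/2}$. Hence $\kappa_{33}\asymp\Omega^2$, while $\kappa_{31}$ and $\kappa_{32}$ are $O(\Omega^{3/2})$. By \eqref{prec} and \eqref{Yrec},
\[
p_4(t_1)=\kappa_{33}p_3+O(\Omega)\asymp\Omega^2,\qquad|Y_4(t_1)|\lesssim\Omega^4H .
\]
Thus $|\tilde\theta(t_1)|\lesssim\Omega^2H$, and (b) holds with $\Lambda=\Omega^2=\gamma^{4/5}$. For a fixed $t_0<0$ with $\varphi(t_0)\neq0$, \eqref{three} gives $\E(0)\gtrsim b_3(t_0)\gtrsim\gamma$. Lemma \ref{lem:window} completes the proof.
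\end{proof}

\section{Tightness of the Lower Bound}

For $\gamma=c$, Theorems \ref{thm:general} and \ref{thm:lower} still differ by a factor of about three in the exponent. The reason is that $\E(t_0)$ is largest when $|\varphi(t_0)|$ is of order one. We now show that in that case the excess is dissipated before it can reach the output. The proof separates the fastest oscillation from the remaining states by one step of averaging.

\begin{thm}\label{thm:upper}
Consider \eqref{chain} with $n\ge4$ and the design \eqref{rec}--\eqref{law}. For every $\varphi$ that is bounded together with each of its derivatives, and all $c,\gamma\ge1$ with $R$ large,
\begin{equation}\label{upper}
M(c,\gamma)\lesssim G\,(\log R)^{3N}.
\end{equation}
\end{thm}
\begin{proof}
Let $C_1$ be a constant to be fixed below, and put
\[
T=\frac{C_1\log R}{c},\qquad L=\left(1+2C_1\sup|\dot\varphi|\right)\log R .
\]

\emph{Small initial regressor.} Suppose $|\varphi(t_0)|\le L/c$. Apply Lemma \ref{lem:outer}(i) with $\mu=\min\{L/c,\bar\varphi\}$, for which $\mu c\ge1$. By \eqref{betaL} and \eqref{betaG},
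\[
|y|\le\E(t_0)\lesssim\beta_n(L^2\gamma/c^2)\lesssim L^{3N-1}G .
\]

\emph{Large initial regressor.} Suppose $|\varphi(t_0)|>L/c$, and put $\mu=\frac32|\varphi(t_0)|$ and $g=\gamma\mu^2$. On $I=[t_0,t_0+T]$ we have $\mu/3\le|\varphi|\le\mu$, and $\mu c\ge L\ge S$ for large $R$. So both parts of Lemma \ref{lem:outer} hold on $I$, with constants independent of $C_1$. As $1/\mu\le c$, each differentiation costs at most a factor $c$. We also have $|z_n|\le\E(t_0)\lesssim\beta_n$.

Let $\zeta=(z_1,\dots,z_{n-1},\tilde\theta/\sqrt\gamma)$, and denote the corresponding unit vectors by $e_1,\dots,e_{n-1},e_0$. Define
\[
v_k=\sum_{i=1}^kp_ie_i-\gamma^{-1/2}e_0,\qquad h=\gamma w_nv_{n-1}+e_{n-1}.
\]
Equations \eqref{law} and \eqref{loop} become
\begin{equation}\label{split}
\dot\zeta=A\zeta+hz_n,\qquad\dot z_n=-cz_n-h^T\zeta ,
\end{equation}
where, with a constant skew-symmetric $J$ and $D=\sum_{i=1}^{n-1}e_ie_i^T$,
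\begin{equation}\label{A}
A=-cD+J+\sum_{k=1}^{n-1}\gamma w_k\left(v_{k-1}e_k^T-e_kv_{k-1}^T\right).
\end{equation}
Introduce the nondecreasing sequences
\[
\nu_k=\mu\beta_k/c+\gamma^{-1/2},\qquad\omega_k=\gamma\mu\beta_k\nu_{k-1}.
\]
Since $\beta_{n-1}\ge c^2$ and $\mu c\ge1$, we have $\nu_{n-1}\asymp\mu\beta_{n-1}/c$ and $\omega_{n-1}\ge c$. Lemma \ref{lem:outer} gives, on $I$,
\begin{equation}\label{sizes}
\begin{gathered}
\norm h\asymp e_{n-1}^Th\asymp\omega_n,\qquad\norm{h^{(j)}}\lesssim\omega_nc^j,\\
\norm{A^{(j)}}\lesssim\omega_{n-1}c^j .
\end{gathered}
\end{equation}

Let $P$ be the orthogonal projector onto $h^\perp$, so that $\norm{\dot P}\lesssim c$. The vector $h$ lies in the span of $v_{n-2}$ and $e_{n-1}$. Hence $Pv_{n-2}$ and $Pe_{n-1}$ are linearly dependent, and the term $k=n-1$ of \eqref{A} vanishes when multiplied by $P$ on both sides. It follows that
\begin{equation}\label{PAP}
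\norm{PAP}\lesssim c+\omega_{n-2}.
\end{equation}

Put $B=\dot P+PA$ and
\[
q=\frac{Bh}{\norm h^2}=\frac{P(Ah-\dot h)}{\norm h^2},\qquad\eta=P\zeta+qz_n .
\]
Both $q$ and $\eta$ lie in the range of $P$. By \eqref{split},
\[
\tfrac{d}{dt}(P\zeta)=B\zeta=BP\zeta+q\,h^T\zeta=BP\zeta-q(\dot z_n+cz_n),
\]
and therefore
\begin{equation}\label{eta}
\dot\eta=B\eta+(\dot q-cq-Bq)z_n .
\end{equation}
Since $P\dot PP=0$, we have $\eta^TB\eta=\eta^TA\eta\le0$. From \eqref{sizes},
\[
\norm q+\frac{\norm{\dot q}}c\lesssim\frac{\omega_{n-1}}{\omega_n}\asymp\frac{c\,\nu_{n-2}}{\mu\beta_n}.
\]
Next, $c\nu_{n-2}\le c\nu_{n-1}\asymp\mu\beta_{n-1}$, and by \eqref{beta}
\[
\omega_{n-2}\nu_{n-2}\le2\mu\beta_{n-2}\left(1+\frac{g\beta_{n-2}^2}{c^2}\right)=\frac{2\mu\beta_{n-1}}{c}.
\]
We combine these estimates with \eqref{PAP}, with $Bq=\dot Pq+PAPq$ and with $|z_n|\lesssim\beta_n$. They show that $\norm{qz_n}\lesssim\beta_{n-1}$ and that the forcing term in \eqref{eta} is $O(c\beta_{n-1})$. Since also $\norm{\zeta(t_0)}\lesssim\beta_{n-1}$, integration of \eqref{eta} yields
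\begin{equation}\label{Pz}
\sup_I\norm{P\zeta}\lesssim(1+cT)\beta_{n-1}\lesssim G\log R ,
\end{equation}
where the last step uses \eqref{betaL} and \eqref{betaG}. Because $p_1=0$, we have $e_1^Th=0$ and $y=e_1^TP\zeta$. So \eqref{Pz} bounds $y$ on $I$.

It remains to bound $\E$ at the end of $I$. As $e_{n-1}^Th\asymp\norm h$, the component of $\zeta$ along $h$ is $O(|z_{n-1}|+\norm{P\zeta})$. Thus $\E^2\le C_2(\norm z^2+\norm{P\zeta}^2)$ on $I$, with $C_2$ independent of $C_1$. Lemma \ref{lem:energy} then gives
\[
\tfrac{d}{dt}\E^2\le-\frac{2c}{C_2}\E^2+2c\norm{P\zeta}^2 ,
\]
and so
\[
\E(t_0+T)^2\le R^{-2C_1/C_2}\E(t_0)^2+C_2\sup_I\norm{P\zeta}^2 .
\]
By \eqref{betaL} and \eqref{betaG}, $\E(t_0)\lesssim R^{3N}$. With $C_1=3NC_2$ the first term on the right is bounded. Hence $|y(t)|\le\E(t_0+T)\lesssim G\log R$ for all $t\ge t_0+T$.
\end{proof}

\begin{cor}\label{cor:table}
Consider \eqref{chain} with $n\ge4$ and the design \eqref{rec}--\eqref{law}, and let $\varphi$ have a simple zero. Uniformly over $c,\gamma\ge1$, as $R\to\infty$,
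\[
1-\frac{2(n-1)}{3^{(n-3)/2}}-o(1)\le\frac{\log M}{\log G}\le1+o(1).
\]
If $n\ge8$, then $M\ge R^{12}$ for all large $R$. The peaking exponents for three tunings lie within the bounds of Table \ref{tab}.
\end{cor}
\begin{proof}
By \eqref{G}, $G\ge R^{(N+1)/2}$. Also $(N+1)/2-(n-1)\sqrt N>12$ for $n\ge8$. The first two claims now follow from \eqref{lower} and \eqref{upper}. For the three rows of the table, $G$ is of order $c^{N+1}$, $c^{(N+3)/2}$ and $\gamma^{(3N-1)/2}$, and $R$ is of order $c^{3/2}$, $c$ and $\gamma^{1/2}$.
\end{proof}

\begin{table}[h]
\caption{The peaking exponent lies in $[\bar s-d,\ \bar s]$, with $N=3^{n-3}$}\label{tab}
\centering
\begin{tabular}{lccc}
Tuning & $\bar s$ & $d$ & $\bar s>d$ for\\ \hline
$\gamma=c\to\infty$ & $N+1$ & $\frac32(n-1)\sqrt N$ & $n\ge7$\\
$c\to\infty$, $\gamma$ fixed & $(N+3)/2$ & $(n-1)\sqrt N$ & $n\ge8$\\
$\gamma\to\infty$, $c$ fixed & $(3N-1)/2$ & $\frac12(n-1)\sqrt N$ & $n\ge4$\\ \hline
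\end{tabular}
\end{table}

\begin{rem}
For $n=5$ and fixed $c$, the exponent with respect to $\gamma$ is between $7$ and $13$. For $n=9$ and $\gamma=c$, it is between $406$ and $730$. By Theorem \ref{thm:general}, the largest exponent over all plants \eqref{plant} with $\gamma=c$ is therefore $\Theta(3^n)$. All of these statements concern large gains at a fixed order, and the constants depend on $n$.
\end{rem}

\section{Peaking with a Time-Invariant Plant}

The regressor in \eqref{chain} depends explicitly on time. In a tracking problem the reference produces the same dependence. Consider the linear plant
\begin{equation}\label{lti}
\dot x_1=x_2+\theta^*x_1,\qquad\dot x_i=x_{i+1},\quad2\le i\le n,
\end{equation}
which belongs to the class of \cite[\S VI-A]{gib13}. Let $y_r=\sin t$ and $x^r=(y_r,\dot y_r,\dots,y_r^{(n-1)})$.

\begin{thm}\label{thm:lti}
Apply the design \eqref{rec}--\eqref{law} to \eqref{lti} with $\theta^*=0$. Let $n\ge4$ and $\epsilon>0$. For all $c,\gamma\ge1$ with $R$ large, there are $t_0$ and $\delta_0>0$, depending on the gains, with the following property. If $|\delta|\le\delta_0$, $x(t_0)=x^r(t_0)+(\delta,0,\dots,0)$ and $\theta(t_0)=0$, then
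\[
\sup_{t\ge t_0}|y-y_r|\ge|\delta|\,G\,R^{-(n-1)\sqrt N-\epsilon}.
\]
For $n=3$, fixed $c$ and large $\gamma$, the same holds with $|\delta|\gamma^{1/5-\epsilon}$ on the right.
\end{thm}
\begin{proof}
In the variables $\xi_k=x_k-y_r^{(k-1)}$, $k\le n+1$, we have $z_1=\xi_1$ and
\[
\D=\frac\partial{\partial t}+\sum_{k=1}^n\xi_{k+1}\frac\partial{\partial\xi_k}+\theta(\sin t+\xi_1)\frac\partial{\partial\xi_1}.
\]
This operator preserves the class of functions that vanish to second order at $(\xi,\theta)=0$, and the term containing $\theta\xi_1$ does not contribute to linear parts. By induction in \eqref{rec}, each $z_i$ vanishes at $(\xi,\theta)=0$. Its linear part, and the values of $w_i$, $p_i$ and $\kappa_{ik}$ at that point, are those of the design for \eqref{chain} with $\varphi=\sin t$.

Since $\theta^*=0$, the plant is $\dot\xi_k=\xi_{k+1}$. Thus $(\xi,\theta)=0$ is a solution, and the variational equation along it is the closed loop of Section III. For fixed gains, $(y-y_r)/\delta$ therefore converges on compact time intervals, as $\delta\to0$, to the output of the solution \eqref{ic}. Apply Theorem \ref{thm:lower} or \ref{thm:three} with $\epsilon/2$.
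\end{proof}

\begin{rem}
For $\delta=0$ we have $z(t_0)=0$, and tracking is perfect. Theorem \ref{thm:lti} thus measures the sensitivity to an error in trajectory initialization, and it quantifies the concern raised in \cite{gib13}. It is a small-signal statement. We do not claim that \eqref{lti} has a peak of this size for $\delta=1$.
\end{rem}

\section{Bounded Peaking with Weighted Tuning Functions}

The growth in Theorem \ref{thm:general} arises because $\E$ gives equal weight to all $z_i$, although $z_i$ is already of order $c^{i-1}$ without adaptation. This suggests the scaling that is standard in high-gain feedback, see for example \cite{kha87}. We return to the general plant \eqref{plant}, put $\lambda_k=c^{-2(k-1)}$, and replace \eqref{rec} and \eqref{law} by
\begin{equation}\label{weighted}
\begin{gathered}
z_{i+1}=\D z_i+cz_i+c^2z_{i-1}+\sum_{k=1}^i\lambda_k\kappa_{ik}z_k,\\
z_{n+1}=0,\qquad\dot\theta=\gamma\sum_{k=1}^n\lambda_kw_kz_k .
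\end{gathered}
\end{equation}
The definitions \eqref{defs} are applied to the new $z_i$. Let $f_1=f_2=1$ and $f_{i+1}=f_i+f_{i-1}$.

\begin{thm}\label{thm:weighted}
Consider any plant \eqref{plant} with the design \eqref{weighted} and $\gamma=c\ge1$. All signals are bounded and $y-y_r\to0$. Uniformly for $x(t_0)$, $\theta(t_0)$ and $\theta^*$ in a bounded set,
\begin{gather*}
\sup_{t\ge t_0}|y-y_r|\le\sqrt{f_nf_{n+1}}\,|z_1(t_0)|+O(c^{-1/2}),\\
\int_{t_0}^\infty|y-y_r|^2dt=O(1/c).
\end{gather*}
In particular, the peaking exponent with respect to $c$ is zero.
\end{thm}
\begin{proof}
In place of \eqref{loop} we have
\[
\begin{split}
\dot z_i={}&-cz_i+z_{i+1}-c^2z_{i-1}+w_i^T\tilde\theta\\
&+\gamma\sum_{k>i}\lambda_kp_i^Tw_kz_k-\gamma\sum_{k<i}\lambda_kp_k^Tw_iz_k .
\end{split}
\]
Let $\E_\lambda^2=\sum_i\lambda_iz_i^2+\norm{\tilde\theta}^2/\gamma$. Since $c^2\lambda_{i+1}=\lambda_i$, the cross terms cancel and $\frac d{dt}\E_\lambda^2=-2c\sum_i\lambda_iz_i^2$. This gives boundedness, and convergence follows from Barbalat's Lemma. It also gives $|y-y_r|\le\E_\lambda(t_0)$ and $\int|y-y_r|^2dt\le\E_\lambda(t_0)^2/(2c)$.

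With $\gamma=c$, each $z_i$ is a finite sum of integer powers of $c$, with coefficients depending on $(x,\theta,t)$. We claim that
\[
z_i=f_ic^{i-1}z_1+(\text{terms of degree at most }i-2\text{ in }c).
\]
This is clear for $i=1$. Suppose that it holds up to $i$. As $z_1$ does not depend on $\theta$, we have $\deg p_k\le k-2$ and $\deg w_k\le k-1$ for $k\le i$. So $\deg\kappa_{ik}\le i+k-2$, and $\lambda_k\kappa_{ik}z_k$ has degree at most $i-1$. The same is true of $\D z_i$. The terms of degree $i$ in \eqref{weighted} are therefore those of $cz_i+c^2z_{i-1}$, which proves the claim.

Since $\sum_{i\le n}f_i^2=f_nf_{n+1}$, we conclude that
\[
\E_\lambda(t_0)\le\sqrt{f_nf_{n+1}}\,|z_1(t_0)|+O(1/c)+\norm{\tilde\theta(t_0)}/\sqrt c ,
\]
and both bounds follow.
\end{proof}

\begin{rem}
Theorem \ref{thm:weighted} needs neither projection nor trajectory initialization. It concerns the output only. The other states and the input may still peak, as they do under linear high-gain feedback.
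\end{rem}

\section{Conclusions}

The gains of adaptive backstepping resemble the feedback gain of a CRM, but their effect on peaking is very different. For the standard design and a chain of integrators whose regressor is a function of time with a simple zero, the rule $\gamma=c$ gives an output peaking exponent asymptotic to $3^{n-3}$. For $n\ge8$, every choice of large gains with $c,\gamma\ge1$ peaks, and for fixed $c$ a large adaptation gain causes peaking from the third order on. The large initial value of the Lyapunov function is therefore a property of the closed loop that no sharper analysis can remove. Weighting the tuning functions restores exponent zero for the output.

We have not determined the exact exponent at a given order $n\ge3$, nor whether the rule $\gamma=c$ peaks for $n\le6$. Large-signal peaking of time-invariant plants, unequal gains $c_i$, and designs with projection or nonlinear damping also remain open.

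\appendices
\section{Equivalence with the Standard Tuning Function Formulas}

The design of \cite[\S4.3]{kkkbook}, with $c_i=c$ and $\Gamma=\gamma I$, is given by $\alpha_0=0$, $u=\alpha_n+y_r^{(n)}$, $\dot\theta=\gamma\tau_n$ and
\begin{align*}
z_i={}&x_i-y_r^{(i-1)}-\alpha_{i-1},\qquad\tau_i=\sum_{k\le i}w_kz_k,\\
w_i={}&\varphi_i-\sum_{k<i}\frac{\partial\alpha_{i-1}}{\partial x_k}\varphi_k,\\
\alpha_i={}&-z_{i-1}-cz_i-w_i^T\theta+\sum_{k<i}\frac{\partial\alpha_{i-1}}{\partial x_k}x_{k+1}+\frac{\partial\alpha_{i-1}}{\partial t}\\
&+\gamma\frac{\partial\alpha_{i-1}}{\partial\theta}\tau_i+\gamma\sum_{k=2}^{i-1}\frac{\partial\alpha_{k-1}}{\partial\theta}w_iz_k .
\end{align*}
Here $\partial/\partial t$ collects the dependence on time through $y_r$ and its derivatives and, where present, through the regressors. This $w_i$ agrees with \eqref{defs}, and $\partial\alpha_{i-1}/\partial\theta=-p_i^T$. Moreover
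\[
\D z_i=x_{i+1}-y_r^{(i)}+w_i^T\theta-\sum_{k<i}\frac{\partial\alpha_{i-1}}{\partial x_k}x_{k+1}-\frac{\partial\alpha_{i-1}}{\partial t}.
\]
Substituting $\alpha_i$ into $z_{i+1}=x_{i+1}-y_r^{(i)}-\alpha_i$ gives \eqref{rec}, and the control input is the solution of $z_{n+1}=0$.

\end{document}
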